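\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Conv}{Conv}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{model}{Model}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Braking and steering in bounded confidence dynamics:\\ the limits of enforcing consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
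\maketitle

\begin{abstract}
On the line, a connected population with bounded confidence can be brought to a consensus by making some agents wait. In higher dimension the \textit{no one left behind} control of Li, Motsch and Weber also turns velocities, by up to a right angle. We show that this angle cannot be reduced. We consider all memoryless controls that keep each agent in the convex hull of its neighbors, never speed it up, turn it by at most $\theta<\pi/2$, and see at most $R\geq1$ confidence radii away. For the dynamics sampled in time, in any dimension $d\geq2$, the critical diameter of a ball in which such a control can bring every connected configuration to a consensus lies between $\max(R,\sec\theta)$ and $\max(R,\sec\theta+2/\pi)$. Waiting alone suffices if every agent sees the whole population. Slightly beyond the threshold, all controls that preserve connectivity fail on a common open set of configurations. In continuous time we obtain the same threshold in $\theta$, with a weaker dependence on $R$.
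\end{abstract}

\tableofcontents

\section{Introduction}

In a bounded confidence model, each agent drifts toward an average of the opinions lying within a fixed distance of its own \cite{HK,MT,survey}. The interaction network is a function of the opinions, and it usually breaks apart, leaving several clusters \cite{JM}. Many authors have asked how an intervention can alter this evolution. One may add strategic agents or a leader \cite{Kurz,PP}, apply an external force \cite{PPT}, act on the network \cite{NGW}, or, in models with pairwise encounters, decide who meets whom \cite{LU}.

Li, Motsch and Weber \cite{LMW} proposed an intervention that the agents carry out themselves. On the line their \textit{no one left behind} (NOLB) control only \textit{brakes}: an agent that is about to abandon a neighbor waits, and this brings every connected configuration to a consensus. They show with a weighted hexagon that the same rule can freeze in the plane. They therefore replace it by a projection, which \textit{steers}: it sends an agent in a direction that may be almost perpendicular to the one it wants to take. This is a much stronger demand than waiting, and the hexagon excludes only one braking rule. A better rule might look beyond the immediate neighbors and give up redundant edges, as the relaxed dynamics of \cite{LMW} do. Failing that, a moderate amount of steering might be enough.

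We show that neither improvement is possible, and we measure what can be achieved. We take the confidence radius to be $1$ and the interaction function to be positive and Lipschitz on $[0,1]$. We allow any deterministic memoryless feedback that keeps each agent in the convex hull of its neighbors and does not increase its speed. Suppose that the feedback turns velocities by at most $\theta<\pi/2$ and uses only the opinions within distance $R\geq1$. Let $D^*(R,\theta)$ be the critical diameter of a ball in which some such feedback brings every connected configuration to a consensus. For the dynamics sampled with any time step less than $1$, and in every dimension $d\geq2$, we prove that
\[
\max(R,\sec\theta)\;\leq\;D^*(R,\theta)\;\leq\;\max\Big(R,\ \sec\theta+\frac2\pi\Big).
\]
A control must thus see the whole population or be prepared to steer at almost a right angle, and a little of one does not make up for a lack of the other. For braking controls we obtain the exact value $D^*(R,0)=R$ when $R\geq\sqrt2$. In continuous time we prove the same threshold in $\theta$ when $\sec\theta\geq\sqrt2(R+3)$. There solutions need not be unique, and the positive statement concerns those that lose no edge.

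The obstruction is a ring of small heavy groups joined by single edges, which we call a \textit{necklace}. It develops the hexagon of \cite[Example 1]{LMW}, the closest earlier result that we know. Any motion of the necklace breaks an edge, and whether this is harmless depends on one agent at the opposite side of the ring. Comparing configurations that look alike locally is a classical method in distributed computing \cite{Angluin}. We also show that, in slightly larger balls, controls that preserve connectivity are trapped on an open set of configurations near the necklace.

Two controls match the obstruction. The first steers and has range $1$. It uses the safe regions of Ando, Oasa, Suzuki and Yamashita \cite{Ando} and an invariance argument of the kind used for rendezvous algorithms \cite{LMA,CMB}. What is new is the angle that it needs. The second only brakes, and moves one agent at a time. Asynchronous bounded confidence dynamics are known to settle down \cite{TL,BHK}, though generally into several clusters, and we use the standard energy for such models \cite{RMF,BHK}. Deleting edges with the help of global information about the network is also a known idea \cite{ZP}. What we add is that some agent can always make definite progress in its own desired direction without disconnecting the network.

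\section{Controlled bounded confidence dynamics}

A configuration of $N$ agents is a point $\bx=(x_1,\dots,x_N)\in(\R^d)^N$. The neighbors of agent $i$ form the set $\cN_i=\{j:|x_j-x_i|\leq1\}$, which contains $i$. This defines the interaction graph $G(\bx)$, and we call $\bx$ \textbf{connected} if this graph is. Throughout, the interaction function $\Phi$ vanishes on $(1,\infty)$ and is Lipschitz on $[0,1]$, where $0<m\leq\Phi\leq M$. With $\Phi_{ij}=\Phi(|x_j-x_i|)$ we put
\begin{equation}\label{eq:force}
F_i=\sum_{j\in\cN_i}\Phi_{ij}(x_j-x_i),\qquad \sigma_i=\sum_{j\in\cN_i}\Phi_{ij},\qquad f_i=\frac{F_i}{\sigma_i}=\overline x_i-x_i .
\end{equation}
Here $\overline x_i$ is the local average and $f_i$ is the \textit{desired velocity}. Note that $|f_i|\leq1$. The uncontrolled dynamics are $\dot x_i=f_i$.

\begin{defn}
A \textbf{control} is a family of maps $v_i:(\R^d)^N\to\R^d$, given for all $N$ and $1\leq i\leq N$, such that
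\begin{gather}
x_i+v_i(\bx)\in\Conv\{x_j:j\in\cN_i\},\label{eq:hull}\\
|v_i(\bx)|\leq|f_i(\bx)|.\label{eq:speed}
\end{gather}
It has \textbf{angle} $\theta\in[0,\pi/2]$ if $\inner{v_i}{f_i}\geq|v_i||f_i|\cos\theta$ always holds. It has \textbf{range} $R\geq1$ if $v_i(\bx)$ is unchanged when agents at distance greater than $R$ from $x_i$ are moved to other positions at distance greater than $R$ from $x_i$.
\end{defn}

A control of angle $0$ has the form $v_i=\mu_if_i$ with $\mu_i\in[0,1]$, and we call it a \textit{braking} control. We assume no regularity and no symmetry. A control may use $N$, the labels of the agents and their absolute positions, and it is free to break edges.

Since the feedback may be discontinuous, we first sample it in time. Continuous time is treated in Section \ref{sec:continuous}.

\begin{model}[Sampled dynamics]\label{model:sampled}
Fix a time step $0<\tau<1$. Given a control, the agents evolve by
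\[
x_i(t+1)=x_i(t)+\tau\,v_i(\bx(t)),\qquad t=0,1,2,\dots
\]
\end{model}

\begin{remark}\label{rem:split}
By \eqref{eq:hull} the convex hulls of the successive configurations are nested. Hence the agents converge to a common point, a \textbf{consensus}, if and only if their diameter tends to $0$. For the same reason, if the agents form two groups whose convex hulls are at distance greater than $1$, the groups never interact again and there is no consensus.
\end{remark}

\begin{defn}
A control \textbf{enforces consensus at scale $D$} if Model \ref{model:sampled} converges to a consensus from every connected configuration contained in a closed ball of diameter $D$. We write $D^*(R,\theta)$ for the supremum of the scales at which some control of range $R$ and angle $\theta$ enforces consensus.
\end{defn}

For $\theta<\pi/2$, let $n_\theta\geq4$ be the least positive even integer with $\pi/n_\theta<\pi/2-\theta$, and set
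\[
D_\theta=\csc(\pi/n_\theta).
\]
By minimality, $\csc(\pi/(n_\theta-2))\leq\sec\theta$. For $s\geq2$ the derivative of $s\mapsto\csc(\pi/s)$ is $y^2\cos y/(\pi\sin^2y)\leq1/\pi$, where $y=\pi/s$. Therefore
\[
\sec\theta<D_\theta\leq\sec\theta+2/\pi,\qquad D_0=\sqrt2 .
\]

\begin{theorem}\label{thm:main}
Consider Model \ref{model:sampled} with $d\geq2$, $R\geq1$ and $0\leq\theta<\pi/2$. Then
\[
\max(R,\sec\theta)\leq D^*(R,\theta)\leq\max(R,D_\theta).
\]
In particular $D^*(R,\theta)=R$ whenever $R\geq D_\theta$.
\end{theorem}

The upper bound follows from Theorem \ref{thm:deadlock}, and the lower bound from Theorems \ref{thm:steer} and \ref{thm:brake}. In the excluded cases $d=1$ and $\theta=\pi/2$ we have $D^*=\infty$, see Remark \ref{rem:infinite}.

\section{The necklace: an obstruction to consensus}\label{sec:necklace}

In this section $d\geq2$, $\theta<\pi/2$ and $D>D_\theta$.

\subsection{Construction}

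Let $n$ be the largest even integer with $\csc(\pi/n)<D$, so that $n\geq n_\theta$. Put
\[
\alpha=\arcsin(1/D),\qquad\beta=\pi/n,\qquad 2a=D\sin(\beta-\alpha).
\]
Since $\pi/(n+2)\leq\alpha<\pi/n$, we have $0<\beta-\alpha\leq\alpha/2$. Hence
\begin{equation}\label{eq:param}
0<2a<1,\qquad\beta+\theta<\pi/2 .
\end{equation}

\begin{defn}
Take a circle of diameter $D$ centered at the origin. The \textbf{necklace} $\bX$ has one agent, called an \textbf{end}, at each polar angle $2s\beta\pm\alpha$, $s\in\mathbb Z/n\mathbb Z$. The two ends with the same $s$ are at distance $1$. They are \textbf{partners} and form \textbf{link} $s$. The ends at angles $2s\beta+\alpha$ and $2(s+1)\beta-\alpha$ span a \textbf{chord} of length $2a$. Together with $k$ \textbf{core} agents at the midpoint of this chord, they form \textbf{bead} $s$.
\end{defn}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.25]
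\fill[gray!15] (-2.4,-0.5) rectangle (2.4,0.5);
\foreach \s in {0,60,120,180,240,300}{
  \draw ({\s-18}:1.618) -- ({\s+18}:1.618);
  \draw[very thick,blue] ({\s+18}:1.618) -- ({\s+42}:1.618);
  \fill ({\s-18}:1.618) circle (0.04);
  \fill ({\s+18}:1.618) circle (0.04);
  \fill[blue] ({\s+30}:1.583) circle (0.09);}
\draw[->] (18:1.618) -- ++(0,1) node[right] {$e_p$};
\node[right] at (18:1.618) {$p$};
\node[right] at (-18:1.618) {$q$};
\node[left] at (162:1.618) {$q'$};
\node[left] at (198:1.618) {$p'$};
\node at (0,0) {$|\xi|<1/2$};
\node at (0,1) {$V^+$};
\node at (0,-1) {$V^-$};
\end{tikzpicture}
\caption{Sketch of a necklace. The beads are blue and the large dots are their cores. Only two links cross the shaded slab.}
\label{fig:necklace}
\end{figure}

The number $k$ is chosen in Lemma \ref{lem:necklace}. We use the following notation, illustrated in Figure \ref{fig:necklace}. Let $p$ be an end and $q$ its partner. Set $e_p=X_p-X_q$, and let $b_p$ be the unit vector pointing from $X_p$ along its chord. The angle between $e_p$ and $b_p$ is $\beta$. As $n$ is even, there is a link $p',q'$ with $X_{p'}=-X_p$ and $X_{q'}=-X_q$. These four ends form a rectangle with sides $1$ and $\sqrt{D^2-1}$.

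Write $\xi(x)=\inner{x}{e_p}$. Half of the beads lie in $\{\xi\geq1/2\}$ and the other half in $\{\xi\leq-1/2\}$. We denote the corresponding sets of agents by $V^+$ and $V^-$. Since $n\geq4$, the ends $p,q,p',q'$ belong to four different beads, so
\begin{equation}\label{eq:slab}
|\xi|>1/2\ \text{ on all chords, except at } X_p,\ X_q,\ X_{p'},\ X_{q'} .
\end{equation}

For each bead, let $\psi$ be the coordinate along its chord, measured from the midpoint. Put $a_0=aM/(M+m)<a$. Let $\cU_\eps$ be the set of configurations in which every end is within $\eps$ of its position in $\bX$, and every core agent is within $\eps$ of its chord and has $|\psi|\leq a_0$.

\begin{lem}\label{lem:necklace}
There are $k$, $c>0$ and $0<\eps_0<a_0$ such that every $\bx\in\cU_{\eps_0}$ has the following properties.
\begin{enumerate}
\item[(i)] Agents of the same bead are neighbors. Agents of different beads can be neighbors only if they are partners.
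\item[(ii)] For every control of angle $\theta$ and every end $p$, we have $\inner{v_p(\bx)}{e_p}\geq c\,|v_p(\bx)|$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim of (i) holds when $2a+2\eps_0<1$. Two different beads lie on opposite sides of the slab $\{|\xi|<1/2\}$ of some link. By \eqref{eq:slab}, points of their chords are at distance greater than $1$, unless they are the two ends of a link. The ends and the segments $\{|\psi|\leq a_0\}$ of the chords are disjoint compact sets, so the second claim follows for small $\eps_0$.

For each other agent $j$ of the bead of $p$, the vector $x_j-x_p$ is within $2\eps_0$ of $\lambda_jb_p$ for some $\lambda_j\geq a-a_0$. The partner of $p$ contributes a vector of norm at most $M$ to $F_p$, and nothing if it is out of range. Thus, for $\eps_0$ small depending on $k$,
\[
F_p=\lambda b_p+w,\qquad\lambda\geq km(a-a_0),\qquad|w|\leq M+2(k+1)M\eps_0\leq2M .
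\]
By \eqref{eq:param} we may take $k$ so large that $\omega=\arcsin\frac{2M}{km(a-a_0)}$ is defined and $\theta+\beta+\omega<\pi/2$. The angle between $F_p$ and $e_p$ is at most $\beta+\omega$. This gives (ii) with $c=\cos(\theta+\beta+\omega)$.
\end{proof}

\subsection{Failure of consensus}

In the necklace the core agents have no reason to move, and an end cannot move without breaking its link. Breaking one link does no harm, unless the opposite link is already broken.

\begin{theorem}\label{thm:deadlock}
Let $D>\max(R,D_\theta)$, and take any control of range $R$ and angle $\theta$. Then either $\bX$ is a fixed point of Model \ref{model:sampled}, or there are connected configurations, in the same ball and arbitrarily close to $\bX$, that split permanently after one step. In particular the control does not enforce consensus at scale $D$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:necklace}(i) and symmetry, every core agent has $f_i(\bX)=0$, and so $v_i(\bX)=0$ by \eqref{eq:speed}. If $\bX$ is not a fixed point, some end $p$ therefore has $v_p(\bX)\neq0$.

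Take $0<\eps<\min(\eps_0,D-R)$, and let $\bY\in\cU_\eps$ be obtained by moving $p'$ to $X_{p'}+\eps b_{p'}$. This breaks the link $p'q'$ and no other. Thus $\bY$ is connected, and $pq$ is its only edge between $V^+$ and $V^-$. Both positions of $p'$ are at distance greater than $R$ from $X_p$, so $v_p(\bY)=v_p(\bX)\neq0$.

We perform one step from $\bY$. An agent of $V^+\setminus\{p,q'\}$ has $\xi>1/2$, and all its neighbors have $\xi\geq1/2$. By \eqref{eq:hull} and $\tau<1$, it still has $\xi>1/2$ after the step. Likewise, the agents of $V^-\setminus\{q\}$ still have $\xi<-1/2$. For the three remaining agents we apply Lemma \ref{lem:necklace}(ii), noting that $e_{q'}=e_p=-e_q$. Agent $p$ enters $\{\xi>1/2\}$. Agent $q'$ stays in place or enters $\{\xi>1/2\}$, and agent $q$ stays in place or enters $\{\xi<-1/2\}$.

The convex hulls of $V^+$ and $V^-$ are now compact subsets of
\[
\{\xi>1/2\}\cup\{X_{q'}\}\qquad\text{and}\qquad\{\xi<-1/2\}\cup\{X_q\}.
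\]
Since $|X_{q'}-X_q|=D>1$, their distance is greater than $1$. We conclude by Remark \ref{rem:split}.
\end{proof}

\begin{remark}
The range was used only to obtain $v_p(\bY)\neq0$ for small $\eps$. The conclusion therefore also holds, for every $D>D_\theta$, for controls of unlimited range in which $v_i$ depends continuously on the positions of the agents that are not neighbors of $i$.
\end{remark}

\begin{example}
The value of $k$ in Lemma \ref{lem:necklace} is generous. Take $\Phi=1$ on $[0,1]$ and $\theta=0$, and build the necklace with $n=4$, $2a=0.95$ and $k=1$. Then $D^2=2(1+0.95^2+0.95\sqrt2)$, so $D>2.5$. Moreover $F_p=3a\,b_p-e_p$ and $\inner{F_p}{e_p}=3a/\sqrt2-1>0$. The conclusions of Lemma \ref{lem:necklace} thus hold near $\bX$, which is all that the proof uses. Twelve agents in the plane defeat every braking control of range $2.5$.
\end{example}

\subsection{An open set of trapped configurations}

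The links of $\bX$ have length exactly $1$, so the failure might seem to be confined to exceptional data. This is not so for controls that \textit{preserve connectivity}, meaning that one step from a connected configuration always gives a connected configuration. Such a control may still break individual edges.

\begin{theorem}\label{thm:trap}
Let $D>\max(\sqrt{R^2+1},D_\theta)$. For every small $\eps>0$ there is a nonempty open set $\mathcal O$ of connected configurations in a ball of diameter $D$ with the following property. Under every control of range $R$ and angle $\theta$ that preserves connectivity, the trajectories of Model \ref{model:sampled} starting in $\mathcal O$ remain in $\cU_\eps$ forever.
\end{theorem}

\begin{proof}
Let $\mathcal T$ consist of the configurations of $\cU_\eps$ whose links all have length at most $1$. We first examine one step from some $\bx\in\mathcal T$.

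\medskip
$\bullet$ {\bf Step 1: no link breaks.} Fix $0<\zeta\leq\eps_0$ with $R+2\zeta<\sqrt{D^2-1}$, and let $\eps\leq\zeta$. Given a link $pq$, obtain $\by\in\cU_\zeta$ from $\bx$ by placing $p'$ at $X_{p'}+\zeta b_{p'}$ and $q'$ at $X_{q'}+\zeta b_{q'}$. Then $\by$ is connected. The change is out of range of $p$ and $q$, so they make the same moves from $\by$ as from $\bx$.

By \eqref{eq:slab} there is $\kappa>0$ such that, for all small $\eps$, every agent of $V^\pm$ other than $p,q$ has $\pm\xi\geq1/2+\kappa$ in $\by$. The agents $p$ and $q$ have $\pm\xi\geq1/2-\eps$. Assume $2\eps<(1-\tau)\kappa$, so that $pq$ is the only edge between $V^+$ and $V^-$. After one step from $\by$, the agents $p$ and $q$ still have $\pm\xi\geq1/2-\eps$ by Lemma \ref{lem:necklace}(ii). By \eqref{eq:hull}, the others have
\[
\pm\xi\geq(1-\tau)(1/2+\kappa)+\tau(1/2-\eps)>1/2+\eps .
\]
So $pq$ is again the only possible edge between $V^+$ and $V^-$. It is present because the control preserves connectivity.

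\medskip
$\bullet$ {\bf Step 2: the core agents stay in their region.} Let $i$ be a core agent. The points within $\eps$ of its chord form a convex set containing all its neighbors, so $i$ remains in this set. Since $M(a-a_0)=ma_0$,
\[
\sigma_i\big(\psi(\overline x_i)-a_0\big)\leq M(a+\eps-a_0)-m(a-\eps+a_0)=-ma+(M+m)\eps .
\]
The same bound holds for $-\psi$. For small $\eps$ we get $|\psi(\overline x_i)|\leq a_0-2\gamma$, where $\gamma=ma/(4M(k+2))$.

If $|f_i|\leq\gamma$, the new position of $i$ is within $2\gamma$ of $\overline x_i$, so it has $|\psi|\leq a_0$. Suppose that $|f_i|>\gamma$ and, by symmetry, that $\psi(\overline x_i)\geq\psi(x_i)$. The component of $f_i$ orthogonal to the chord has norm at most $2\eps$. For small $\eps$, the angle between $f_i$ and $\nabla\psi$ is then less than $\pi/2-\theta$, so the step does not decrease $\psi(x_i)$. It increases $\psi(x_i)$ by at most $|f_i|\leq\psi(\overline x_i)-\psi(x_i)+2\eps$. If $\eps\leq\gamma$, the new position again has $|\psi|\leq a_0$.

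\medskip
$\bullet$ {\bf Step 3: the ends hardly move.} Let $\eta=c\eps/(c+2)$. Let $\mathcal O\subset\mathcal T$ consist of the configurations in the open ball $\{|x|<D/2\}$ whose links are shorter than $1$ and which satisfy $|x_i-X_i|<\eta$ for all $i$. This set is open and contains $\lambda\bX$ for $\lambda<1$ close to $1$.

Suppose that $\bx(0)\in\mathcal O$ and $\bx(0),\dots,\bx(t)\in\mathcal T$. For an end $p$ with partner $q$, Step 1 and Lemma \ref{lem:necklace}(ii) give
\[
1\geq\inner{x_p(t+1)-x_q(t+1)}{e_p}\geq1-2\eta+c\sum_{u=0}^t|x_p(u+1)-x_p(u)| .
\]
Hence $|x_p(t+1)-X_p|\leq\eta+2\eta/c=\eps$. With Steps 1 and 2, this shows that $\bx(t+1)\in\mathcal T$.
\end{proof}

\section{Convergence to a consensus}

We now construct two controls that work up to the scale at which necklaces appear. In this section $d\geq1$ is arbitrary, and $\widetilde\Phi(r)=\Phi(\min(r,1))$.

\subsection{Local steering}

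Fix $0<\theta\leq\pi/2$. It is convenient to define the velocities for an arbitrary graph $G$ on the agents. Let $\cN_i^G$ consist of $i$ and its neighbors in $G$, and define $f_i^G(\bx)$ by \eqref{eq:force} with $\cN_i^G$ and $\widetilde\Phi$ in place of $\cN_i$ and $\Phi$. Let $K_i^G(\bx)$ be the set of $v\in\R^d$ such that
\begin{gather}
x_i+v\in\Conv\{x_j:j\in\cN_i^G\},\label{eq:K1}\\
\inner{v}{f_i^G}\geq|v||f_i^G|\cos\theta,\label{eq:K2}\\
\big|v-\tfrac12(x_j-x_i)\big|\leq\tfrac12\max(1,|x_j-x_i|)\quad\text{for all } j\in\cN_i^G\setminus\{i\}.\label{eq:K3}
\end{gather}
Condition \eqref{eq:K3} is the safe region of \cite{Ando}. The set $K_i^G(\bx)$ is compact and convex and contains $0$. Let $v_i^G(\bx)$ be its point nearest to $f_i^G(\bx)$. Then $|v_i^G|\leq|f_i^G|$. For fixed $G$ the map $v^G$ is continuous, as we prove in Lemma \ref{lem:continuity} of the appendix.

\begin{model}[Local steering]\label{model:steer}
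The \textbf{local steering} control is $v_i(\bx)=v_i^{G(\bx)}(\bx)$. It has range $1$ and angle $\theta$.
\end{model}

This control never breaks an edge. Indeed, by \eqref{eq:K3}, after one step two neighbors both lie in the ball of radius $1/2$ about their former midpoint.

\begin{remark}
The NOLB projection takes into account only the neighbors behind an agent. When $d\geq2$, the projected velocity can point away from a neighbor in front. For desired velocity $(0,1)$ and a critical neighbor in direction $(1,-1)$, the projection is $(1/2,1/2)$, which has a negative scalar product with the forward direction $(-2,1)$. The proof of \cite[Proposition 2]{LMW} does not cover this situation. This is why \eqref{eq:K3} involves all neighbors, and we do not use the multidimensional results of \cite{LMW}.
\end{remark}

The next proposition is the source of the threshold $\sec\theta$.

\begin{prop}\label{prop:mobile}
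Let $G$ be connected, and let $\by$ be a configuration of positive diameter in which all edges of $G$ have length at most $1$. Put $\rho=\max_i|y_i|$ and $\cS(\by)=\{i:|y_i|=\rho\}$. If $2\rho\cos\theta<1$, then $v_p^G(\by)\neq0$ for some $p\in\cS(\by)$.
\end{prop}

\begin{proof}
Take an occupied point of the sphere of radius $\rho$. Since $G$ is connected, some agent $p$ at this point has a neighbor in $G$ located elsewhere. Write $\nu=-y_p/\rho$, $f=f_p^G(\by)$ and $z_j=y_j-y_p$ for $j\in\cN_p^G$. The inequality $|y_p+z_j|\leq\rho$ reads
\[
\inner{\nu}{z_j}\geq\frac{|z_j|^2}{2\rho}.
\]
It follows that $\inner{\nu}{f}>0$, and that each $z_j$ of length $1$ makes an angle less than $\theta$ with $\nu$.

Rotate $\nu$ toward $f$ through the angle $\pi/2-\theta$, stopping earlier if the direction of $f$ is reached. The resulting unit vector $w$ satisfies
\begin{equation}\label{eq:w}
\inner{w}{f}>|f|\cos\theta,\qquad\inner{w}{z_j}>0\ \text{ whenever } |z_j|=1 .
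\end{equation}
Let $w'$ be the projection of $w$ on the convex cone $Q$ generated by the $z_j$. Then $|w'|\leq1$, and $\inner{w-w'}{z}\leq0$ for all $z\in Q$. As $f\in Q$, the inequalities \eqref{eq:w} hold for $w'$ as well.

For small $t>0$ the vector $tw'$ satisfies \eqref{eq:K1} because $w'\in Q$, and \eqref{eq:K2} because $|w'|\leq1$. It satisfies \eqref{eq:K3} because
\[
|tw'-z_j/2|^2=|z_j|^2/4-t\inner{w'}{z_j}+t^2|w'|^2\leq1/4 .
\]
Finally $|f-tw'|<|f|$ for small $t$, so $0$ is not the point of $K_p^G(\by)$ nearest to $f$.
\end{proof}

\begin{theorem}\label{thm:steer}
If $0<\theta\leq\pi/2$ and $D\cos\theta<1$, then the local steering control enforces consensus at scale $D$.
\end{theorem}

\begin{proof}
Place the origin at the center of the ball. Edges are never lost, so from some time on the interaction graph is a fixed connected graph $G$. The dynamics are then given by the continuous map $T(\bx)=\bx+\tau v^G(\bx)$. By Remark \ref{rem:split}, $\max_i|x_i(t)|$ decreases to some $\rho\leq D/2$, and the diameter decreases to some $\Delta$.

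Suppose that $\Delta>0$. The set $\Omega$ of limit points of the trajectory is nonempty, and $T(\Omega)\subset\Omega$. Every $\by\in\Omega$ has $\max_i|y_i|=\rho$ and satisfies the assumptions of Proposition \ref{prop:mobile}.

The points $y_i$ and $y_i+v_i^G(\by)$ lie in the ball of radius $\rho$, which is strictly convex. Since $0<\tau<1$, agent $i$ can belong to $\cS(T\by)$ only if $i\in\cS(\by)$ and $v_i^G(\by)=0$. By Proposition \ref{prop:mobile}, $\cS(T\by)$ is a proper subset of $\cS(\by)$. Then $\cS(T^N\by)$ is empty, which is impossible.
\end{proof}

\begin{remark}\label{rem:infinite}
For $\theta=\pi/2$ there is no restriction on $D$, as one expects from the rendezvous algorithms of \cite{Ando,LMA}. When $d=1$ this control has angle $0$, since $v_if_i\geq0$. So $D^*=\infty$ in both cases, in agreement with the one-dimensional theorem of \cite{LMW}.
\end{remark}

\subsection{Global braking}

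We now forbid steering and let the agents see everyone. The necklace shows that edges must sometimes be broken, so the question is which agent may move.

\begin{defn}
In a connected configuration, agent $i$ is \textbf{safe} if, for every $\mu\in[0,1/2]$, the configuration remains connected when $i$ alone moves to $x_i+\mu f_i$.
\end{defn}

\begin{prop}\label{prop:safe}
Let $0<\delta\leq1/2$. Every connected configuration of diameter greater than $\delta$ has a safe agent $i$ with $|F_i|\geq m\delta/(9N)$.
\end{prop}

\begin{proof}
We call the connected components of $G(\bx)-i$ the \textit{branches} at $i$. A branch is \textit{short} if all its agents are within $\delta$ of $x_i$, and \textit{long} otherwise. Agent $i$ is safe if it keeps a neighbor in each branch. It always keeps its neighbors in a short branch, because $\delta+\mu|f_i|\leq1$.

For a branch $B$ let $F_i^B=\sum_{j\in B}\Phi_{ij}(x_j-x_i)$. With $t=\mu/\sigma_i$ we have
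\[
\sum_{j\in B}\Phi_{ij}\big(|x_j-x_i-tF_i|^2-|x_j-x_i|^2\big)\leq-2t\inner{F_i^B}{F_i}+t|F_i|^2 .
\]
If the right side is not positive, then some neighbor in $B$ is no farther from $i$ after the move than before. Thus
\begin{equation}\label{eq:keep}
\inner{F_i^B}{F_i}\geq\tfrac12|F_i|^2\quad\Longrightarrow\quad i\text{ keeps a neighbor in } B .
\end{equation}
In particular, an agent with only one branch is safe.

Since the diameter exceeds $\delta$, long branches exist. Choose an agent $z$ and a long branch $A$ at $z$ with $|A|$ as small as possible. We bound $\sum_{i\in A}|F_i|$ from both sides.

\medskip
$\bullet$ {\bf Upper bound.} Let $i\in A$. A branch at $i$ that does not contain $z$ is a subset of $A\setminus\{i\}$, so it is short by the choice of $A$. There is at most one short branch at $i$, since any two points within $\delta$ of $x_i$ are neighbors.

If $i$ is not safe, it therefore has exactly two branches: a short one $S_i$, and the branch $B$ containing $z$, for which the hypothesis of \eqref{eq:keep} fails. As $F_i=F_i^B+F_i^{S_i}$, we get $\inner{F_i^{S_i}}{F_i}>|F_i|^2/2$. The forces between agents of $S_i$ cancel in pairs, so $F_i^{S_i}=-\sum_{j\in S_i}F_j$. Hence
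\[
|F_i|\leq2\sum_{j\in S_i}|F_j| .
\]
Each $j\in S_i$ has $\cN_j=S_i\cup\{i\}$, which is a clique. Removing $j$ does not disconnect the graph, so $j$ is safe. Moreover $i$ is the only agent of $\cN_j$ that is not safe, so the sets $S_i$ are disjoint. Consequently
\begin{equation}\label{eq:upper}
\sum_{i\in A}|F_i|\leq3\sum_{j\text{ safe}}|F_j| .
\end{equation}

$\bullet$ {\bf Lower bound.} Let $r=\max_{i\in A}|x_i-x_z|>\delta$. All neighbors of agents of $A$ lie in $A\cup\{z\}$. Therefore
\[
r\sum_{i\in A}|F_i|\geq\sum_{i\in A}\inner{F_i}{x_z-x_i}=\sum_{\{i,j\}\subset A\cup\{z\}}\Phi_{ij}|x_i-x_j|^2 .
\]
If $r\leq1$, the edge from $z$ to a farthest agent of $A$ contributes at least $mr^2\geq mr\delta$. If $r>1$, take a path in $A\cup\{z\}$ from $z$ to such an agent with the least number $h$ of edges. Then $h\geq\max(2,r)$. Two consecutive edges have total length greater than $1$, so their squared lengths add up to at least $1/2$. The path contributes at least $m\lfloor h/2\rfloor/2\geq mr/6\geq mr\delta/3$.

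In both cases $\sum_{i\in A}|F_i|\geq m\delta/3$. Together with \eqref{eq:upper} this proves the claim.
\end{proof}

To select the moving agent we use the energy
\[
E(\bx)=\sum_{i<j}W\big(\min(|x_i-x_j|,1)\big),\qquad W(r)=\int_0^rs\,\widetilde\Phi(s)\,ds,
\]
which satisfies $0\leq E\leq MN^2/4$.

\begin{model}[Global braking]
For a connected $\bx$, consider the pairs $(i,\mu)$ with $\mu\in[0,1]$ such that moving $i$ alone by $\tau\mu f_i$ leaves the configuration connected. Select the pair that gives the lowest energy, breaking ties by the least $i$ and then the least $\mu$. The \textbf{global braking} control sets $v_i=\mu f_i$ if $(i,\mu)$ is selected and all $N$ agents are within distance $R$ of $x_i$. In all other cases $v_i=0$.
\end{model}

The selection is well defined because connected configurations form a closed set and $E$ is continuous. This control has range $R$ and angle $0$.

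\begin{theorem}\label{thm:brake}
The global braking control enforces consensus at scale $R$. For $0<\delta\leq1/2$, the diameter is at most $\delta$ after $CN^5/\delta^2$ steps, where $C$ depends only on $\Phi$ and $\tau$.
\end{theorem}

\begin{proof}
The configuration remains connected and stays in its initial ball, so every agent always sees all the others. The gradient of $y\mapsto W(|y|)$ is $\widetilde\Phi(|y|)\,y$, which is Lipschitz with constant $L=M+\operatorname{Lip}(\Phi|_{[0,1]})$. Put $\mu_0=\min(\tau,1/2,m/L)$.

Suppose that the diameter exceeds $\delta$, and take $i$ from Proposition \ref{prop:safe}. Moving $i$ by $u=\mu_0f_i$ is one of the competing moves. The terms of $E$ that pair $i$ with a non-neighbor are already maximal, so they cannot increase. Using $|\cN_i|\leq\sigma_i/m$ and $\sigma_i\leq MN$, we find that this move changes $E$ by at most
\[
-\inner{F_i}{u}+\frac L2|\cN_i||u|^2\leq-\frac{\mu_0|F_i|^2}{2\sigma_i}\leq-\frac{\mu_0m^2\delta^2}{162\,MN^3}.
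\]
The selected move does at least as well. This can happen at most $41M^2N^5/(\mu_0m^2\delta^2)$ times, and the diameter never increases.
\end{proof}

Theorems \ref{thm:deadlock}, \ref{thm:steer} and \ref{thm:brake} together prove Theorem \ref{thm:main}. For $\theta=0$, Theorem \ref{thm:steer} is not needed, since $\sec0\leq R$.

\section{Continuous time}\label{sec:continuous}

We finally consider $\dot x_i=v_i(\bx)$. A \textit{solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the equation almost everywhere. Here we can weaken \eqref{eq:hull} to
\begin{equation}\label{eq:cone}
v_i(\bx)\ \text{is a nonnegative combination of the vectors } x_j-x_i,\ j\in\cN_i .
\end{equation}
The NOLB control satisfies \eqref{eq:speed} and \eqref{eq:cone}, and has range $1$ and angle $\pi/2$. For \eqref{eq:cone}, see the proof of \cite[Lemma 1]{LMW}.

Remark \ref{rem:split} remains valid. Indeed, consider a group of agents with no outside neighbors, and a vector $w$. The maximum of $\inner{x_i}{w}$ over the group is Lipschitz in time, and by \eqref{eq:cone} its derivative is almost everywhere nonpositive.

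\begin{theorem}\label{thm:continuous}
The dynamics $\dot x_i=v_i(\bx)$ have the following properties.
\begin{enumerate}
\item[(i)] Let $0<\theta\leq\pi/2$ and $D\cos\theta<1$, and use the local steering control. From every connected configuration in a ball of diameter $D$ there is a solution that never loses an edge, and every such solution converges to a consensus.
\item[(ii)] Let $d\geq2$, $\theta<\pi/2$ and $D>\max(\sqrt2(R+3),D_\theta)$. Take any feedback of range $R$ and angle $\theta$ that satisfies \eqref{eq:speed} and \eqref{eq:cone}. Then either the necklace is an equilibrium, or the same ball contains a connected configuration from which no solution converges to a consensus.
\end{enumerate}
\end{theorem}

Below the threshold, part (i) excludes both kinds of failure that appear in part (ii).

\begin{proof}
(i) Let $G$ be the initial graph. The field $v^G$ is continuous and has linear growth, so $\dot\bx=v^G(\bx)$ has a global solution by Peano's theorem. If an edge $ij$ of $G$ has length at least $1$, then \eqref{eq:K3} gives $\inner{v_i^G}{x_j-x_i}\geq0$, and similarly for $j$. Hence the edges of $G$ never become longer than $1$. We follow this solution until a new edge appears, and restart with the new graph. There are finitely many restarts, so we obtain a solution that loses no edge.

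Along any such solution, the graph is eventually a fixed connected graph $G$. Define $\rho$, $\Delta$ and $\Omega$ as in the proof of Theorem \ref{thm:steer}, and suppose that $\Delta>0$. By the Arzel\`a--Ascoli theorem, a sequence of time translates converges to a $C^1$ solution of $\dot\by=v^G(\by)$ with values in $\Omega$. Choose $t_0>0$ for which $\cS(\by(t_0))$ has the fewest elements. For $t$ near $t_0$, continuity gives $\cS(\by(t))\subset\cS(\by(t_0))$, so these sets are equal. On the other hand, the agent $p$ of Proposition \ref{prop:mobile} has $|y_p+v_p^G|\leq|y_p|$ at time $t_0$. Thus $\frac{d}{dt}|y_p|^2\leq-|v_p^G|^2<0$, a contradiction.

\medskip
(ii) Assume that every connected configuration in the ball has a solution converging to a consensus. We fix an end $p$ of $\bX$ and show that $v_p(\bX)=0$. Since core agents have $f_i(\bX)=0$, this will prove that $\bX$ is an equilibrium.

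Number the links so that $p$ belongs to link $0$. As $D>4\sqrt2$, we have $n\geq16$. Put $h=\lfloor n/4\rfloor$. Let $\bY$ be the connected configuration obtained by keeping the beads $-h,\dots,h-1$ and moving all other agents to the midpoint of bead $h-1$, where they count as core agents. The proof of Lemma \ref{lem:necklace} applies near $\bY$, with a smaller $\eps_0$.

Call the beads $-h+1,\dots,h-2$ \textit{inner}. The ends of all other beads of $\bX$ are at angular distance at least $2(h-1)\beta\geq\pi/2-3\beta$ from $X_p$. Moreover $D\beta\leq\frac32\,\alpha/\sin\alpha\leq\pi/2$, because $\alpha\leq\pi/6$. In both $\bX$ and $\bY$, the distance from $X_p$ to any agent outside the inner beads is therefore at least
\begin{equation}\label{eq:far}
D\sin\Big(\frac\pi4-\frac{3\beta}2\Big)-\frac12\geq\frac D{\sqrt2}-\frac{3\pi}4-\frac12>R .
\end{equation}

Take a solution $\bx(t)$ from $\bY$ that converges to a consensus, and a small $t_0>0$. Consider any link of $\bY$, with its function $\xi$. Since $h\leq n/4$, both beads of the opposite link have been removed. By \eqref{eq:slab}, all agents other than the two ends of the link keep $|\xi|>1/2$ on $[0,t_0]$. These two ends start with $|\xi|=1/2$, and by Lemma \ref{lem:necklace}(ii) each increases $|\xi|$ at a rate of at least $c$ times its speed. If either of them moved, a slab of width greater than $1$ would separate the population at time $t_0$, and there would be no consensus. So the ends of all inner beads are at rest on $[0,t_0]$.

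In an inner bead, let $z(t)$ be the largest distance from a core agent to the midpoint. The desired velocities of the core agents vanish when $z=0$, and $\Phi$ is Lipschitz on $[0,1]$. By \eqref{eq:speed} their speeds are at most $Cz$ for some constant $C$. Gronwall's lemma gives $z=0$ on $[0,t_0]$.

Thus the inner beads do not move, and by \eqref{eq:far} all other agents remain out of range of $p$. For almost every $t\in[0,t_0]$ we get $v_p(\bX)=v_p(\bx(t))=\dot x_p(t)=0$.
\end{proof}

\section{Conclusion and future work}

The passage from braking to steering made by Li, Motsch and Weber in dimension two cannot be avoided. Among memoryless controls that respect the local convex hull and the desired speed, no finite range and no angle below $\pi/2$ give consensus from all connected configurations. For the sampled dynamics the critical scale is $\max(R,\sec\theta)$ up to an additive error of $2/\pi$. The bounds are the same for every time step, every dimension $d\geq2$ and every admissible interaction function.

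Several questions remain. When $R<D_\theta$ we do not know the exact value of $D^*$. In continuous time our obstruction needs $D>\sqrt2(R+3)$, and we have not constructed a counterpart of the global braking control. We have no lower bound to compare with the $N^5$ steps of Theorem \ref{thm:brake}. Finally, agents with memory could use small motions to signal along the necklace, and it would be interesting to know how much this increases the critical scale.

\appendix
\section{Appendix}

\begin{lem}\label{lem:continuity}
For $0<\theta\leq\pi/2$ and a fixed graph $G$, the map $\bx\mapsto v_i^G(\bx)$ is continuous on $(\R^d)^N$.
\end{lem}

\begin{proof}
We drop the indices $i$ and $G$. The map $f$ is continuous. Let $\bx^l\to\bx$. If $f(\bx)=0$, then $|v(\bx^l)|\leq|f(\bx^l)|\to0$ and we are done. Suppose that $f=f(\bx)\neq0$, and let $v^*$ be a limit point of the bounded sequence $v(\bx^l)$. Conditions \eqref{eq:K1}--\eqref{eq:K3} pass to the limit, so $v^*\in K(\bx)$. It remains to show that $|f-v^*|\leq|f-w|$ for all $w\in K(\bx)$.

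For $w=0$ this follows from $0\in K(\bx^l)$. For $w\neq0$, put $w'=(1-s)w+tf$ with $0<t\leq s<1$. This is a convex combination of $w$, $f$ and $0$, so it satisfies \eqref{eq:K1}. It satisfies \eqref{eq:K2} strictly, because $\cos\theta<1$ gives
\[
\inner{w'}{f}\geq(1-s)|w||f|\cos\theta+t|f|^2>|w'||f|\cos\theta .
\]
Each ball in \eqref{eq:K3} contains the distinct points $0$ and $w$, and hence contains $(1-s)w$ in its interior. So $w'$ satisfies \eqref{eq:K3} strictly when $t$ is small enough in terms of $s$.

Write $w'$ as a convex combination of the vectors $x_j-x_i$, $j\in\cN_i^G$, and let $w^l$ be the same combination of the vectors $x^l_j-x^l_i$. Then $w^l\to w'$, and $w^l\in K(\bx^l)$ for large $l$. Therefore $|f-v^*|\leq|f-w'|$. Letting $t\to0$ and then $s\to0$ completes the proof.
\end{proof}

\end{document}
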